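\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathsf{E}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{A polynomial-time index algorithm and a complexity dichotomy for finite-horizon bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a finite-state bandit problem with horizon $T$ can be solved without stepping through the horizon. The finite-horizon Gittins index solves the problem of playing one project against a known arm, but the available algorithms for it are pseudo-polynomial, taking at least $T$ steps. The paper gives an algorithm that computes any index value of an $n$-state project exactly in $O(n^5\log^2(nT))$ arithmetic operations, and to any prescribed number of digits in polynomial time. It then proves that the known arm is the only tractable Bayesian opponent. For every fixed finite-state project whose rewards form a nonconstant martingale, the undiscounted problem of playing an input project against it is PSPACE-complete, even if only an $\varepsilon$-optimal first action is sought, with $T$ and $\varepsilon$ written in binary. Finally, for a specific three-state opponent and every discount factor, finding an exactly optimal first action with a sparse $n$-state Bayesian project takes $\Omega(nT)$ arithmetic operations. This bound is unconditional and matches backward induction.
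\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns how the cost of solving a bandit problem depends on its horizon. It shows that the dependence is polylogarithmic when one of two arms is known, and that this tractability is lost as soon as there is anything to learn about that arm.

\subsection{Finite-horizon two-armed bandits}
A \emph{project} is a finite Markov chain with transition matrix $\mathbf P=(p(i,j))$ and reward vector $\mathbf R=(R(i))$. When played in state $i$ it pays $R(i)$ and makes one transition. Otherwise it stays frozen. In the \emph{two-armed problem}, one of two independent projects is played in each of $T$ periods, so as to maximize the expected total reward, discounted by $0<\beta\le1$. The optimal value with $d$ periods to go is given by $V_0=0$ and
\begin{equation}
\label{eq:dp}
\begin{split}
V_d(x,y)=\max\Big\{&R_1(x)+\beta\sum_{x'}p_1(x,x')V_{d-1}(x',y),\\
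&R_2(y)+\beta\sum_{y'}p_2(y,y')V_{d-1}(x,y')\Big\}.
\end{split}
\end{equation}
Iterating (\ref{eq:dp}) is called \emph{backward induction}. The \emph{loss} of a first action is the amount by which its term in (\ref{eq:dp}), at $d=T$, falls short of $V_T$.

A project is \emph{Bayesian} if $\mathbf R=\mathbf P\mathbf R$, so that its rewards form a martingale, as posterior means do (see \citealp{gm13}). It is a \emph{known arm} if $R(j)=R(i)$ whenever $p(i,j)>0$. A Bayesian project that is not a known arm will be called an \emph{unknown arm}.

\subsection{The index and the length of the horizon}
When project 2 is a known arm paying $\lambda$, we have the \emph{one-armed problem} of \citet{bjk56}. It is then optimal to play project 1 in state $i$, with $d$ periods to go, exactly when $\lambda^*(d,i)\ge\lambda$, where
\begin{equation}
\label{eq:index}
\lambda^*(d,i)\triangleq\max_{1\le\tau\le d}
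\frac{\Ex_i\big[\sum_{t<\tau}\beta^tR(X(t))\big]}{\Ex_i\big[\sum_{t<\tau}\beta^t\big]}
\end{equation}
and $\tau$ ranges over stopping times. This \emph{average-productivity} (AP) index is the finite-horizon version of the index of \citet{gi79}. It also gives a heuristic priority rule for any number of projects.

\citet{nm11} computes the AP index exactly in time polynomial in $T$ and in the number $n$ of states. As that paper notes, this is only pseudo-polynomial, since the horizon takes $\log_2T$ bits to write down. Backward induction solves the two-armed problem in pseudo-polynomial time too. Two questions therefore remain. Does the index admit a truly polynomial algorithm? If so, how far beyond the one-armed problem does such tractability reach?

We use two measures of cost. The first counts \emph{arithmetic operations} (AOs) on real numbers, comparisons included. The second is Turing-machine time, with all data rational and written in binary, including $T$ and any accuracy $\varepsilon$. ``Polynomial time'' always refers to the second. The results are as follows.

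\begin{itemize}
\item[(i)] Any value $\lambda^*(T,i)$ can be computed exactly in $O(n^5\log^2(nT))$ AOs, and within $\varepsilon$ in polynomial time (Theorems \ref{th:exact} and \ref{th:bits}). No assumption is made on the chain or on $\beta$.
\item[(ii)] Let $\beta=1$, fix any Bayesian project 2, and take project 1 as input. Approximating the value and finding an $\varepsilon$-optimal first action take polynomial time if project 2 is a known arm, and are PSPACE-complete in \emph{every} other case (Theorem \ref{th:dich}).
\item[(iii)] For a particular three-state unknown arm and any $\beta$, finding an optimal first action with a sparse Bayesian project 1 takes $\Theta(nT)$ AOs, once $T$ exceeds a constant multiple of $\log n$ (Theorem \ref{th:lower}). Backward induction is thus optimal up to a constant factor.
\end{itemize}

Section \ref{s:prev} discusses earlier work. Sections \ref{s:alg}, \ref{s:dich} and \ref{s:lower} prove (i), (ii) and (iii), respectively. Section \ref{s:concl} concludes.

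\section{Previous approaches to long horizons}
\label{s:prev}
Two lines of work bear on these questions.

\subsection{Index computation}
The calibration method \citep{gi79,bf85} solves the one-armed problem by backward induction, at a cost of $O(Tn^2)$ AOs for each trial value of $\lambda$. The recursive adaptive-greedy algorithm of \citet{nm11} finds all $Tn$ index values exactly in $O(T^2n^3)$ AOs. Both pass through every shorter horizon, even when a single value is wanted. For the infinite-horizon index, subcubic algorithms are available \citep{ggk23}, but applying them to (\ref{eq:index}) requires a chain with $Tn$ states.

Section \ref{s:alg} takes from \citet{nm11} the use of work and reward measures over nested continuation sets. It combines them with repeated squaring and the parametric search of \citet{meg79}.

\subsection{Complexity of finite-horizon problems}
\citet{pt87} left open the complexity of Markov decision processes (MDPs) with a binary horizon. \citet{tseng90} obtained a logarithmic dependence on the horizon, using stability assumptions for exact solutions. \citet{bal19} proved that finding an exactly optimal first action in a general MDP is EXPTIME-complete. Their reduction lets the controller choose among transition laws at a state, which a bandit does not allow. It also compares values whose difference is exponentially small in $T$, so it does not address approximation.

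Within bandit theory, the hardness theorem of \citet{pt99} concerns restless projects whose number is part of the input. For frozen projects and a finite horizon, \citet{gm13} and \citet{ma18} give constant-factor approximations. The lower bounds below need only two frozen projects, one of them fixed.

\section{Index computation by jumping over horizons}
\label{s:alg}
This section develops the index algorithm for an $n$-state project and a horizon $T\ge2$.

\subsection{Nested continuation sets}
Fix a charge $\lambda$, and let
\[
a_d(i;\lambda)\triangleq\max_{1\le\tau\le d}\Ex_i\Big[\sum_{t<\tau}\beta^t\big(R(X(t))-\lambda\big)\Big].
\]
This quantity is nondecreasing in $d$. As a function of $\lambda$ it is piecewise linear with slopes in $[-d,-1]$, and it vanishes at $\lambda^*(d,i)$. With $\mathbf B\triangleq\beta\mathbf P$, and $v^+\triangleq\max\{v,0\}$ taken componentwise,
\begin{equation}
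\label{eq:adv}
\mathbf a_1=\mathbf R-\lambda\mathbf 1,\qquad
\mathbf a_{d+1}=\mathbf R-\lambda\mathbf 1+\mathbf B\mathbf a_d^+ .
\end{equation}
Monotonicity in $d$ gives $\max\{\mathbf a_d,\beta\mathbf a_{d-1}^+\}=\mathbf a_d^+$. Hence, by (\ref{eq:dp}), the value of the one-armed problem is
\begin{equation}
\label{eq:onearm}
\lambda h_T+a_T(i;\lambda)^+,\qquad\text{where } h_d\triangleq\sum_{t<d}\beta^t .
\end{equation}

The continuation sets $A_d\triangleq\{i\colon a_d(i;\lambda)>0\}$ are nested, so they change at most $n$ times. The next lemma shows that the next change can be located by bisection, using only the current set. Let $\mathbf B_A$ be $\mathbf B$ with the columns outside $A$ set to zero.

\begin{lemma}
\label{l:jump}
Fix $d$ and let $A=A_d$. Put $\mathbf v_0=\mathbf a_d$ and $\mathbf v_{s+1}=\mathbf R-\lambda\mathbf 1+\mathbf B_A\mathbf v_s$. Call $s$ a \emph{crossing} if $v_s(i)>0$ for some $i\notin A$, and let $1\le s^*\le\infty$ be the least crossing. Then:
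\begin{itemize}
\item[\textup{(a)}] every $s\ge s^*$ is a crossing;
\item[\textup{(b)}] $\mathbf a_{d+s}=\mathbf v_s$ for $s\le s^*$. In particular, $A_{d+s^*}\supsetneq A$ if $s^*<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\mathbf v_1=\mathbf a_{d+1}\ge\mathbf v_0$. Since $\mathbf B_A\ge0$, the whole sequence $\mathbf v_s$ is nondecreasing, which gives (a). For $s<s^*$, the vector $\mathbf v_s$ is positive exactly on $A$, so $\mathbf B_A\mathbf v_s=\mathbf B\mathbf v_s^+$. Part (b) follows from (\ref{eq:adv}) by induction.
\end{proof}

\subsection{The jumping algorithm for a fixed charge}
We store $\mathbf a_d$ as $\mathbf r-\lambda\mathbf w$, with a work vector $\mathbf w\ge\mathbf 1$ and a reward vector $\mathbf r$. One step of the recursion in Lemma \ref{l:jump} is then the affine map
\[
H_A[\mathbf w\ \ \mathbf r]\triangleq[\mathbf 1\ \ \mathbf R]+\mathbf B_A[\mathbf w\ \ \mathbf r],
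\]
which does not involve $\lambda$ and is represented by a matrix of order $n+2$. Table \ref{t:jump} shows the resulting algorithm. A maximum over the empty set is $-\infty$.

\begin{table}[htb]
\caption{The jumping algorithm.}
\label{t:jump}
\begin{center}
\fbox{\begin{minipage}{4.5in}
\textbf{ALGORITHM} $\mathrm{JUMP}(\lambda)$\\
\textbf{Output:} $\mathbf w,\mathbf r$ with $\mathbf a_T=\mathbf r-\lambda\mathbf w$
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
$d:=1$; \ $[\mathbf w\ \ \mathbf r]:=[\mathbf 1\ \ \mathbf R]$\\
\textbf{while} $d<T$ \textbf{do}\\
\>$A:=\{i\colon\lambda<r(i)/w(i)\}$\\
\>compute $H_A^{2^l}$ for $0\le l\le\lfloor\log_2T\rfloor$ by repeated squaring\\
\>\textbf{for} $l:=\lfloor\log_2T\rfloor$ \textbf{down to} $0$, skipping $l$ if $d+2^l\ge T$, \textbf{do}\\
\>\>$[\mathbf w'\ \ \mathbf r']:=H_A^{2^l}[\mathbf w\ \ \mathbf r]$\\
\>\>\textbf{if not} $\lambda<\max_{i\notin A}r'(i)/w'(i)$ \textbf{then}\\
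\>\>\>$[\mathbf w\ \ \mathbf r]:=[\mathbf w'\ \ \mathbf r']$; \ $d:=d+2^l$\\
\>\textbf{end} \{ for \}\\
\>$[\mathbf w\ \ \mathbf r]:=H_A[\mathbf w\ \ \mathbf r]$; \ $d:=d+1$\\
\textbf{end} \{ while \}
\end{tabbing}
\end{minipage}}
\end{center}
\end{table}

\begin{proposition}
\label{p:jump}
$\mathrm{JUMP}(\lambda)$ computes $\mathbf a_T$, and all the horizons $d\le T$ at which $A_d$ changes, in $O(n^4\log T)$ AOs. It thus gives the value and a complete optimal policy for the one-armed problem.
\end{proposition}
\begin{proof}
Suppose that a pass of the outer loop starts with $\mathbf r-\lambda\mathbf w=\mathbf a_d$, so that it sets $A=A_d$. By Lemma \ref{l:jump}(a), the inner loop advances by the largest $s$ with $s<s^*$ and $d+s<T$. By Lemma \ref{l:jump}(b), the pass ends at horizon $\min\{d+s^*,T\}$ with the correct vector. The set $A$ grows strictly from one pass to the next, so there are at most $n+1$ passes. Each takes $O(n^3\log T)$ AOs.
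\end{proof}

\subsection{An $O(n^5\log^2(nT))$ exact index algorithm}
The charge enters JUMP only through \emph{tests} of the form ``$\lambda<c$'', where $c$ is determined by the outcomes of earlier tests. We can therefore run JUMP at a charge that we do not know.

\begin{theorem}
\label{th:exact}
For any state $i$, the index $\lambda^*(T,i)$ can be computed exactly in $O(n^5\log^2(nT))$ AOs.
\end{theorem}
\begin{proof}
Simulate $\mathrm{JUMP}(\lambda^*)$, where $\lambda^*=\lambda^*(T,i)$. A test $\lambda^*<c$ holds if and only if $a_T(i;c)<0$, which one call of $\mathrm{JUMP}(c)$ decides. In each pass, $A$ is found with $O(\log(2n))$ tests by sorting the ratios $r(j)/w(j)$ and bisecting, and the inner loop makes $O(\log T)$ tests. There are thus $O(n\log(nT))$ calls, each taking $O(n^4\log T)$ AOs. At the end, $r(i)-\lambda^*w(i)=a_T(i;\lambda^*)=0$, so $\lambda^*=r(i)/w(i)$.
\end{proof}

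\subsection{Finite precision}
The exact numbers in JUMP can have a number of digits proportional to $T$. To avoid them, we move the charge slightly, so that no test is close to a tie.

\begin{theorem}
\label{th:bits}
Given a project, $\beta$, $\lambda$, $T$ and $\varepsilon$, the numbers $a_T(i;\lambda)$ and $\lambda^*(T,i)$ can be computed within $\varepsilon$ in polynomial time.
\end{theorem}
\begin{proof}
Any product of at most $T$ maps $H_A$ has maximum-row-sum norm at most $C=1+T(1+\|\mathbf R\|_\infty)$. Given the outcomes of the earlier tests, each pair $[\mathbf w\ \ \mathbf r]$ in JUMP results from $O(n\log T)$ multiplications of such products. If two factors have errors at most $e\le1$, their product has error at most $3Ce$, plus rounding. Since $\mathbf w\ge\mathbf 1$, each pair and each test value $c$ can therefore be evaluated within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

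Now run JUMP on an interval $I$ of charges, initially $[\lambda,\lambda+\varepsilon/(2T)]$, and find each set $A$ by $n$ separate tests. At each test, evaluate $c$ within $|I|/8$. If the estimate is at least the midpoint of $I$, answer yes and keep the leftmost quarter of $I$. Otherwise answer no and keep the rightmost quarter. All answers given are correct for every charge that remains. There are $O(n^2+n\log T)$ tests, so $\log(1/|I|)$ stays polynomial.

For an endpoint $\lambda'$ of the final interval we have $a_T(i;\lambda')=r(i)-\lambda'w(i)$, which we evaluate within $\varepsilon/2$. This suffices, because $|a_T(i;\lambda')-a_T(i;\lambda)|\le\varepsilon/2$.

For the index, bisect on $[\min_jR(j),\max_jR(j)]$, evaluating $a_T(i;\cdot)$ within $\varepsilon/2$ at each midpoint. If the estimate exceeds $\varepsilon/2$ in absolute value, its sign is correct and we continue. Otherwise the midpoint is within $\varepsilon$ of $\lambda^*(T,i)$, since all slopes are at most $-1$.
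\end{proof}

In particular, the AP index rule for any number of projects can be run with no precomputed table, at a cost per decision that is polylogarithmic in the horizon.

\section{Playing against an unknown arm}
\label{s:dich}
This section shows that Theorem \ref{th:bits} extends to no unknown arm, unless $\mathrm{P}=\mathrm{PSPACE}$. We take $\beta=1$. (For a fixed $\beta<1$, approximation is easy, since the horizon can be truncated.)

The proof has two parts. We first show that exploring any unknown arm acts as an option to stop at a positive cost, which is not charged if the horizon is reached first. This destroys the monotonicity behind Lemma \ref{l:jump}. We then show that stopping problems of this kind can evaluate quantified Boolean formulae.

\subsection{Structure of an unknown arm}
Fix an unknown arm with rational data as project 2. Some transition changes its reward, so by the martingale property some transition increases it. Let $\lambda$ be the largest reward reached by such an increasing transition, and put
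\[
\mathbb Y^*\triangleq\{y\colon R_2(y)=\lambda\},\qquad
\mathbb Y^-\triangleq\{y\colon R_2(y)<\lambda\}.
\]

\begin{lemma}
\label{l:top}
The sets $\mathbb Y^*\cup\mathbb Y^-$ and $\mathbb Y^*$ are closed, and some transition leads from $\mathbb Y^-$ to $\mathbb Y^*$.
\end{lemma}
\begin{proof}
The first and last claims follow from the choice of $\lambda$. The successors of a state in $\mathbb Y^*$ have rewards at most $\lambda$ with mean $\lambda$, so they lie in $\mathbb Y^*$.
\end{proof}

For $y\in\mathbb Y^-$, let $c_2(y)\triangleq\lambda-R_2(y)>0$, and let $\chi(y)$ be the probability of entering $\mathbb Y^*$ in one play. Put $c_2=0$ on $\mathbb Y^*$. Define
\[
\gamma\triangleq\min_{y\colon\chi(y)>0}\frac{c_2(y)}{\chi(y)},\qquad
\mathbb Y^0\triangleq\{y\in\mathbb Y^-\colon c_2(y)=\gamma\chi(y)\},\qquad
\chi_0\triangleq\min_{y\in\mathbb Y^0}\chi(y)>0 .
\]
Fix a state $y_0\in\mathbb Y^0$, and a rational $0<\kappa\le\gamma$ such that $c_2-\gamma\chi\ge2\kappa$ on $\mathbb Y^-\setminus\mathbb Y^0$.

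For $y\in\mathbb Y^-$, let $\phi(y)$ be the probability of reaching $\mathbb Y^*$ by plays made in $\mathbb Y^0$ only, and let $\bar\phi(y)\triangleq\sum_{y'\in\mathbb Y^-}p_2(y,y')\phi(y')$. Then
\begin{equation}
\label{eq:phi}
\phi=\chi+\bar\phi\ \text{ on }\mathbb Y^0,\qquad
\phi=0\ \text{ on }\mathbb Y^-\setminus\mathbb Y^0,\qquad
\chi+\bar\phi\le1 .
\end{equation}

\subsection{Reduction from stopping with a terminal cost}
Consider a finite Markov chain $P$ with running costs $c\ge0$, terminal costs $0\le\psi\le\gamma$, and the option to stop at cost $\gamma$. With $k$ steps to go, let $S_k$ be the optimal cost and $L_k$ the cost of never stopping:
\[
S_0=L_0=\psi,\qquad S_k=\min\{\gamma,\ c+PS_{k-1}\},\qquad L_k=c+PL_{k-1}.
\]
Clearly $0\le S_k\le L_k$. Call the problem \emph{admissible} if, for all $k$, we have $L_k-S_k\le\kappa$, and $S_k(x)<\gamma$ whenever $\psi(x)>0$. Its \emph{margin} at state $x_0$ and horizon $K$ is
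\[
\mu\triangleq\gamma-(c+PS_{K-1})(x_0).
\]

The next proof slows the chain down, so that the time spent exploring project 2 becomes irrelevant. Its potential function is modeled on the retirement formula of \citet{wh80}; see also \citet{dtw03}.

\begin{proposition}
\label{p:dilate}
Given an admissible problem, $x_0$, $K$, and a number $0<\mu_0\le|\mu|$, one can construct in polynomial time a project 1, a joint state and a horizon with the following property. If $\mu>0$, playing project 2 first loses at least $\chi_0\mu_0/2$. If $\mu<0$, playing project 1 first loses at least $\chi_0\mu_0/2$.
\end{proposition}
\begin{proof}
Let $\bar c$ be the largest value of $c$ and $c_2$. Let $m$ be the least even integer with $m\ge4\gamma/\kappa$ and
\[
\eta\triangleq(mK\bar c+2\gamma)(1-\chi_0)^{m/2}\le\chi_0\mu_0/4 .
\]
Since project 2 is fixed, $m$ is polynomial in the input length.

Project 1 has states $(x,j)$ with $0\le j<m$. In state $(x,0)$ it pays $\lambda-c(x)-P\psi(x)+\psi(x)$ and goes to $(x',1)$ with probability $P(x,x')$. We call such a play a \emph{move}. In state $(x,j)$ with $j\ge1$, it pays $\lambda$ and goes to $(x,(j+1)\bmod m)$. The projects start at $(x_0,0)$ and $y_0$, and $T=mK$. At most $K$ moves are made, and exactly $K$ if project 2 is played fewer than $m$ times.

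The terms in $\psi$ telescope in expectation. Hence any policy earns $\lambda T+\psi(x_0)-\Ex[C]$, where $C$ is the sum of $c$ over the moves, $c_2$ over the plays of project 2, and $\psi$ at the final $x$. All these costs are nonnegative.

When $K-k$ moves have been made, define the potential
\[
\Phi\triangleq
\begin{cases}
\phi(y)S_k(x)+(1-\phi(y))L_k(x), & y\in\mathbb Y^-,\\
0, & y\in\mathbb Y^*.
\end{cases}
\]
Then $0\le\Phi\le\gamma+\kappa\le2\gamma$. The \emph{slack} of a play is its cost plus the expected change in $\Phi$. For $y\in\mathbb Y^-$, a play of project 2 has slack $c_2-\chi L_k+(\phi-\bar\phi)(L_k-S_k)$. Using (\ref{eq:phi}), we obtain the following slacks:
\begin{center}
\begin{tabular}{ll}
project 1, not a move: & $0$;\\
project 1, a move: & $\phi\,(c+PS_{k-1}-\gamma)^+$;\\
project 2, $y\in\mathbb Y^0$: & $\chi\,(\gamma-S_k)$;\\
project 2, $y\in\mathbb Y^-\setminus\mathbb Y^0$: & $c_2-\chi S_k-(\chi+\bar\phi)(L_k-S_k)\ge\kappa$.
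\end{tabular}
\end{center}
All are nonnegative.

Let $\tau$ be the first time at which $y\in\mathbb Y^*$, or project 2 has been played $m$ times, or the horizon ends. Let $\Sigma$ be the total slack before $\tau$, and let $C'\ge0$ be the part of $C$ incurred from $\tau$ on, terminal cost included. By optional stopping,
\begin{equation}
\label{eq:slack}
\Ex[C]=\Phi_0+\Ex[\Sigma+C'-\Phi_\tau].
\end{equation}
Let $E$ be the event that project 2 is played $m$ times without reaching $\mathbb Y^*$. Let $E_0\subseteq E$ be the event that at least $m/2$ of these plays are made in $\mathbb Y^0$. Each play in $\mathbb Y^0$ reaches $\mathbb Y^*$ with probability at least $\chi_0$, so $E_0$ has probability at most $(1-\chi_0)^{m/2}$.

\emph{Lower bound.} Outside $E$ we have $C'\ge\Phi_\tau$: either $\Phi_\tau=0$, or the horizon has ended with $k=0$ and $\Phi_\tau=\psi(x)$. On $E\setminus E_0$, more than $m/2$ plays of project 2 are made outside $\mathbb Y^0$, and none of them is in the first period. Their slacks add up to at least $m\kappa/2\ge2\gamma\ge\Phi_\tau$. So (\ref{eq:slack}) gives, for any policy whose first play has slack $\sigma$,
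\[
\Ex[C]\ge\Phi_0+\sigma-\eta .
\]
Here $\sigma\ge\chi_0(-\mu)^+$ if project 1 is played first, and $\sigma\ge\chi_0\mu^+$ if project 2 is.

\emph{Upper bound.} Play project 2 if $y\in\mathbb Y^*$, or if $y\in\mathbb Y^0$ and $S_k(x)=\gamma$. Otherwise play project 1. Under this policy $\Sigma=0$ and $E=E_0$. If $\mathbb Y^*$ is reached, then $S_k(x)=\gamma$ at that time, so $\psi(x)=0$ by admissibility, and no further cost is incurred. Hence $C'=\Phi_\tau$ outside $E$. Since $C'\le T\bar c+\gamma$ always, (\ref{eq:slack}) gives $\Ex[C]\le\Phi_0+\eta$.

The action named in the statement therefore loses at least $\chi_0\mu_0-2\eta\ge\chi_0\mu_0/2$.
\end{proof}

\subsection{Evaluating quantified formulae}
A \emph{signal} is a bounded sequence indexed by $k\in\mathbb Z$. A \emph{circuit} has finitely many \emph{inputs}, each the indicator signal of a residue class $r\bmod q$, with $q$ written in unary. It also has \emph{gates} $i=1,\ldots,N$, whose signals satisfy
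\begin{equation}
\label{eq:gate}
\xi_k(i)=\Big(\sum_jW(i,j)\,\xi_{k-1}(j)-\theta(i)\Big)^+ .
\end{equation}
Here $j$ ranges over the inputs and the gates $j\le i$, and the rationals $W(i,j)$ and $\theta(i)$ are nonnegative. We require $W(i,i)<1$, and $\theta(i)=0$ whenever $W(i,i)>0$. The signals are then uniquely determined, and any common period of the inputs is a period of all of them.

Deciding a formula $\mathsf Q_\ell v_\ell\cdots\mathsf Q_1v_1\,F(v_1,\ldots,v_\ell)$, with each $\mathsf Q_j\in\{\forall,\exists\}$, is PSPACE-complete \citep{sm73}. The use of prime periods below comes from that paper too. The device of carrying each bit with its complement is that of \citet{gold77}.

\begin{lemma}
\label{l:qbf}
From such a formula one can construct in polynomial time a circuit, a gate $o$, and integers $k_0$ and $\Pi\ge1$, such that for all $k\equiv k_0\pmod\Pi$ we have $\xi_k(o)\ge3/4$ if the formula is true and $\xi_k(o)=0$ if it is false.
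\end{lemma}
\begin{proof}
Put $\delta=13^{-\ell}/40$, $\delta_j=13^j\delta\le1/40$ for $0\le j\le\ell$, and $b=\delta^{-2}+1$. Take the first few primes, until their product $\Pi$ is at least $2b^\ell$. This takes $O(\ell^2)$ primes. The inputs are all residue classes modulo these primes.

Call $k$ \emph{$j$-active} if $k\bmod\Pi=\sum_{i=1}^\ell v_ib^{i-1}$, with all $v_i\in\{0,1\}$ and $v_1=\cdots=v_j=1$. Such a $k$ is \emph{true} or \emph{false} according to the value of $\mathsf Q_jv_j\cdots\mathsf Q_1v_1F$ at its digits $v_{j+1},\ldots,v_\ell$. The two \emph{level-$j$ indicators} are those of the true and of the false $j$-active times. A signal \emph{$\delta_j$-represents} an indicator if it is exactly $0$ where the indicator is $0$, and within $\delta_j$ of $1$ elsewhere. We construct gates that $\delta_j$-represent both level-$j$ indicators, up to a known common delay. The case $j=\ell$ proves the lemma, since only one residue is $\ell$-active.

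For $j=0$, the Chinese remainder theorem gives a Boolean circuit of polynomial size that computes both indicators from the inputs. Carry each bit together with its complement. The complement of an input is a sum of other inputs. The conjunction of bits $u$ and $u'$ is $(u+u'-1)^+$, and every Boolean function of two bits is a sum of mutually exclusive conjunctions of these bits and their complements. Identity gates equalize the delays. This computes the level-0 indicators exactly.

Now let $j\ge1$, and shift time to remove the current delay. Put $D=b^{j-1}$. The $(j-1)$-active times come in pairs $\{k-D,k\}$ with $k$ being $j$-active, and distinct pairs are at least $(b-1)D$ apart. Let $u$ and $u'$ be signals that $\delta_{j-1}$-represent level-$(j-1)$ indicators $U$ and $U'$, possibly equal. With $\alpha=1-\delta/D$, add the gate
\[
e_k=\alpha e_{k-1}+u_{k-1}=\sum_{s\ge1}\alpha^{s-1}u_{k-s}.
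\]
We have $\alpha^{D-1}\ge1-\delta$ and $\alpha^{(b-1)D}\le\exp(-1/\delta)\le\delta$. The pairs lying at least $(b-1)D$ before $k$ therefore contribute at most
\[
2\cdot\frac{41}{40}\cdot\frac1\alpha\sum_{r\ge1}\delta^r\le3\delta
\]
to $e_k$. It follows that $e_k<3$ for every $k$. If $k$ is $(j-1)$-active, it also follows that $e_k\le3\delta$ when $U_{k-D}=0$, and that $|e_k-1|\le\delta_{j-1}+3\delta$ when $U_{k-D}=1$.

Add a gate whose value at time $k+1$ is $(2e_k+5u'_k-6)^+$. This value is $0$ if $U'_k=0$, because $e_k<3$. It is $0$ if $U'_k=1$ and $U_{k-D}=0$, because $6\delta+5\delta_{j-1}<1$. Otherwise it is within $7\delta_{j-1}+6\delta\le\delta_j$ of $1$. So the gate $\delta_j$-represents the product $U_{k-D}U'_k$, with delay one.

There are four such products. Their supports partition the $j$-active times according to the two truth values at $v_j=0$ and $v_j=1$. Whichever quantifier $\mathsf Q_j$ is, each level-$j$ indicator is a sum of some of them. Two summing gates complete the step.
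\end{proof}

\subsection{The dichotomy}
For a fixed project 2, the input consists of a project 1, a joint state, $T$ and $\varepsilon$. The \emph{value problem} asks for $V_T$ within $\varepsilon$. The \emph{action problem} asks for a first action with loss at most $\varepsilon$. By (\ref{eq:dp}), the action problem reduces to polynomially many value problems. We call either problem PSPACE-complete if it is PSPACE-hard and solvable in polynomial space.

\begin{theorem}
\label{th:dich}
Let $\beta=1$, and fix any finite-state Bayesian project 2 with rational data.
\begin{itemize}
\item[\textup{(a)}] If it is a known arm, the value and action problems are solvable in polynomial time.
\item[\textup{(b)}] Otherwise, both problems are PSPACE-complete.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from (\ref{eq:onearm}) and Theorem \ref{th:bits}.

For (b), note that recursion (\ref{eq:dp}) is nonexpansive in the maximum norm. Backward induction with rounding errors of at most $\varepsilon/T$ per stage therefore solves the value problem in polynomial space. It remains to show that the action problem is hard.

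Take the circuit of Lemma \ref{l:qbf}, and append a last gate $N$ with $\xi_k(N)=(\xi_{k-1}(o)-1/2)^+$. Put
\[
a=\frac{\kappa}{2+\sum_i\theta(i)}<\gamma,\qquad
\zeta=\min_i\frac{1-W(i,i)}{1+\sum_jW(i,j)} .
\]
Give each input $j$ the scale $s(j)=a$, and each gate $i$ the scale $s(i)=a\zeta^i$. We build a stopping problem in which $z_k\triangleq\gamma-S_k$ follows the scaled signals.

\emph{Inputs.} For the input $r\bmod q$, create a deterministic cycle of $q$ states with $c=0$. Create also an \emph{entry state} leading into the cycle, with $c=\gamma-a$ and $\psi=0$. The state reached $k\ge1$ steps after the entry state has $\psi=0$ if $k\equiv r\pmod q$, and $\psi=a$ otherwise. On the cycle, $S_k=L_k\le a$. At the entry state $S_k=L_k$, and for $k\ge1$ the value $z_k$ is $a$ times the input signal. In the same way, create a \emph{null} entry state whose cycle has $\psi=a$ throughout, so that $z_k=0$ there for $k\ge1$.

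\emph{Gates.} Identify the inputs with their entry states. Gate $i$ becomes a state with
\[
\psi(i)=0,\qquad c(i)=s(i)\theta(i),\qquad P(i,j)=s(i)W(i,j)/s(j).
\]
By the choice of $\zeta$, these probabilities add up to at most one. The remainder goes to the null entry state.

\emph{Admissibility.} The terminal cost is positive only on the cycles, where $S_k<\gamma$. We have $L_k=S_k$ off the gates, and at a gate
\[
L_k-S_k=P(L_{k-1}-S_{k-1})+(c+PS_{k-1}-\gamma)^+\le P(L_{k-1}-S_{k-1})+c .
\]
A gate with $c>0$ has no self-loop, so it is visited at most once. Hence $L_k-S_k\le\sum_{i=1}^Nc(i)\le\kappa$.

\emph{The margin.} At the gates, $z_k=(Pz_{k-1}-c)^+$. By (\ref{eq:gate}), the scaled signals $s(i)\xi_k(i)$ obey the same recursion. They lie in $[0,a]$, by induction on $i$, while $z_k$ lies in $[0,\gamma]$. The two agree at the entry states for $k\ge1$. Therefore $|z_k(i)-s(i)\xi_k(i)|$ is at most $\gamma$ times the probability that the chain started at $i$ is still at a gate after $k-1$ steps. The expected time spent at gates is at most $\bar\tau=\sum_i(1-W(i,i))^{-1}$, so Markov's inequality gives
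\[
|z_k(i)-s(i)\xi_k(i)|\le\gamma\bar\tau/k .
\]

Let $\mu_0=s(N)/8$, and let $K$ be the least integer with $K-1\ge\gamma\bar\tau/\mu_0$ and $K-1\equiv k_0\pmod\Pi$. The margin at state $N$ and horizon $K$ is $\mu=(Pz_{K-1}-c)(N)$, which is within $\mu_0$ of $s(N)(\xi_{K-1}(o)-1/2)$. Thus $\mu\ge\mu_0$ if the formula is true, and $\mu\le-\mu_0$ if it is false.

All numbers constructed have polynomially many digits. By Proposition \ref{p:dilate}, one instance of the action problem, with $\varepsilon=\chi_0\mu_0/4$, decides the formula.
\end{proof}

The proof of (b) uses the martingale property only through Lemma \ref{l:top}. It therefore also covers the deterministic project that pays $0$ on its first play and $1$ thereafter. In other words, a setup cost on the known arm already makes the one-armed problem PSPACE-complete.

\section{Optimality of backward induction}
\label{s:lower}
This section turns to exact solutions, for which the lower bounds are unconditional, hold for every $0<\beta\le1$, and allow \emph{both} projects to be Bayesian.

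Each project now has two absorbing states, \emph{good} with reward $1$ and \emph{bad} with reward $0$. Project 2 has just one more state, in which it starts and where its reward is $1/2$. From there, a play leads to each absorbing state with probability $1/4$, and otherwise changes nothing.

\subsection{Reduction from latch systems}
A \emph{latch system} consists of a finite set of states, some of which are called \emph{latches}, a stochastic matrix $M$, and an initial vector $z_0$. It evolves by
\[
z_d(x)=
\begin{cases}
\max\{Mz_{d-1}(x),\ z_{d-1}(x)\} & \text{if $x$ is a latch},\\
Mz_{d-1}(x) & \text{otherwise}.
\end{cases}
\]
The evolution commutes with increasing affine changes of scale. We may thus normalize $z_0$ to lie within $1/30$ of $1$, and then every $z_d$ does too.

\begin{lemma}
\label{l:embed}
For a normalized latch system there is a Bayesian project 1, whose states are those of the system together with good and bad, with the following property. At a latch $x$ with $d$ periods to go, the first term in \textup{(\ref{eq:dp})} minus the second has the sign of $Mz_{d-1}(x)-z_{d-1}(x)$.
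\end{lemma}
\begin{proof}
Put $b=\beta/2$. Let $\sigma=0$ on the latches and $\sigma=1/10$ elsewhere. With products taken componentwise, define $\omega$ and $R$ by
\begin{equation}
\label{eq:omega}
\frac{1-R}2=\omega\,(z_0-bMz_0),\qquad \frac R2=\omega\,(1-b+\sigma)z_0 .
\end{equation}
Both vectors multiplying $\omega$ are positive, and in each the largest entry is at most twice the smallest. Adding the two equations determines $\omega>0$, and then $0<R<1$.

Let project 1 have rewards $R$ and transition probabilities
\[
Q(x,x')=M(x,x')\,\frac{\omega(x)}{2\,\omega(x')}
\]
among the states of the system. Since $Q(\omega v)=\omega Mv/2$ for every vector $v$, we obtain $QR\le R$ and $Q(1-R)\le1-R$. Let the project enter good with probability $R-QR$, and bad with probability $1-R-Q(1-R)$. This defines a Bayesian project.

Under every policy, $g=1-(1-R_1)(1-R_2)$ is a martingale. So $V_d=h_dg-J_d$, where $J_d$ is the least expected discounted sum of the nonnegative costs $g-R_1$ for playing project 1 and $g-R_2$ for playing project 2. Once either project is absorbed we have $J_d=0$: play that project if it is good, and the other one if it is bad. Before absorption, $J_0=0$ and
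\[
J_d=\min\Big\{\frac{1-R}2+\beta QJ_{d-1},\ \ \frac R2+bJ_{d-1}\Big\}.
\]

We claim that $J_d=\omega(z_0-b^dz_d)$. This holds for $d=0$. If it holds for $d-1$, then by (\ref{eq:omega}) the two terms in the minimum are
\[
\omega\,(z_0-b^dMz_{d-1})\qquad\text{and}\qquad\omega\,(z_0+\sigma z_0-b^dz_{d-1}).
\]
Off the latches the first is smaller, since $z_0/10>2/30$. At a latch, the second minus the first is $b^d\omega(Mz_{d-1}-z_{d-1})$. This proves both the claim and the lemma.
\end{proof}

\subsection{Saturated-linear networks}
Let $\sat(v)\triangleq v^+-(v-1)^+$, which clips $v$ to $[0,1]$. A \emph{network} with $N$ wires is a recursion
\[
v_k=W\xi_{k-1}+\theta,\qquad\xi_k=\sat(v_k),\qquad\xi_0\in[0,1]^N,
\]
where $W$ and $\theta$ now have arbitrary signs and feedback is allowed. Its \emph{fan-in} is the largest number of nonzero entries in a row of $W$. A latch can only increase, so we store the value of a wire in one of its increments.

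\begin{proposition}
\label{p:net}
Consider a network, a wire $i$ and a horizon $T$, and put $k=\lceil(T+2)/4\rceil$. There is a Bayesian project 1 with $22N+3$ states, and an initial state, such that the unique optimal first action is project 1 if $v_k(i)>1$, and project 2 if $v_k(i)<1$. For rational data, it can be constructed in polynomial time. If the fan-in is at most two, each state has at most seven successors, and the nonzero data are obtained from $\xi_0$ in $O(N)$ AOs.
\end{proposition}
\begin{proof}
Add the complement $1-\xi$ of each wire, using $1-\sat(v)=\sat(1-v)$. A negative weight on a wire then becomes a positive weight on its complement, with a change in $\theta$. So, with $2N$ wires and the same fan-in, we may assume $W\ge0$.

Choose $0<\rho\le1/2$ so that the row sums of $\rho W$ are at most $1/2$, and put $H=2+2\max_j\big(\sum_lW(j,l)+|\theta(j)|\big)$. Consider the vector recursion
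\begin{equation}
\label{eq:record}
u_d=\max\{u_{d-1},I_d\},\qquad I_d=f_d+\rho Wu_{d-3}\qquad(d\ge1),
\end{equation}
started from $u_{-2}=-2H$ and $u_{-1}=u_0=-2H+\xi_0$, where for $l\ge1$
\begin{align*}
f_{4l-3}&=-\rho^lH, & f_{4l-2}&=\rho^l(\theta-1-H),\\
f_{4l-1}&=\rho^l(\theta-H), & f_{4l}&=-2H .
\end{align*}
The sequence $u_d$ is nondecreasing. Since $f_d\le0$, it stays in $[-2H,0]$. We show that, for $l\ge0$,
\begin{equation}
\label{eq:inv}
u_{4l}=u_{4l-1}=u_{4l-2}+\rho^l\xi_l\qquad\text{and}\qquad I_{4l+1}\ge u_{4l}.
\end{equation}

For $l=0$, we have $I_1\ge-3H/2\ge-2H+1\ge u_0$. Assume (\ref{eq:inv}) for $l-1$. Then $u_{4l-3}=I_{4l-3}$, and
\begin{equation}
\label{eq:inc}
I_{4l-2}=u_{4l-3}+\rho^l(v_l-1),\qquad I_{4l-1}=u_{4l-3}+\rho^lv_l .
\end{equation}
Hence $u_{4l-2}=u_{4l-3}+\rho^l(v_l-1)^+$ and $u_{4l-1}=u_{4l-3}+\rho^lv_l^+$, and these differ by $\rho^l\xi_l$. Next, $I_{4l}\le-2H$ gives $u_{4l}=u_{4l-1}$. Finally, since $u_d$ is nondecreasing,
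\[
I_{4l+1}-I_{4l-3}\ge\rho^l(1-\rho)H\ge\rho^lv_l^+ .
\]
This proves (\ref{eq:inv}).

Recursion (\ref{eq:record}) is realized by a latch system with one absorbing sink of value $0$ and eleven states per wire. Wire $j$ has a latch holding $u_d(j)$, a state that leads to the latch and holds $u_{d-1}(j)$, and a state that leads to that one and holds $u_{d-2}(j)$. The other eight states supply $f_d(j)$. Write it as $f'_d+f''_d$, with $f'_{d+4}=\rho f'_d$ and $f''_{d+4}=f''_d$. Take a cycle of four states with initial values $4f'_1,\ldots,4f'_4$, whose last state returns to the first with probability $\rho$ and otherwise enters the sink. Its first state holds $4f'_d$ at time $d-1$. A deterministic cycle does the same for $f''$.

The latch of wire $j$ goes to the first state of each of its cycles with probability $1/4$, to the state holding $u_{d-2}(j')$ with probability $\rho W(j,j')$, and otherwise to the sink. At this latch, $Mz_{d-1}=I_d(j)$, as required.

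All initial values are at most $8H$ in absolute value, so $z\mapsto1+z/(240H)$ normalizes the system. Advance it by $4k-2-T\in\{0,1,2,3\}$ steps, take the result as the initial vector, and apply Lemma \ref{l:embed} at the latch of wire $i$. The relevant sign is that of $I_{4k-2}(i)-u_{4k-3}(i)$, which equals $\rho^k(v_k(i)-1)$ by (\ref{eq:inc}). The claims on size and cost follow from the construction.
\end{proof}

\subsection{An $\Omega(nT)$ lower bound}
We model an algorithm on real inputs as an \emph{algebraic computation tree}, whose nodes perform $+$, $-$, $\times$, $\div$ and sign tests. Arbitrary constants are allowed, as is a different tree for each $n$, $T$, $\beta$ and pattern of transitions. This model includes backward induction, the algorithms of \citet{nm11}, and that of Theorem \ref{th:exact}.

\citet{benor83} proved that there are absolute constants $C_1,C_2>0$ such that any tree deciding membership in a subset of $\mathbb R^m$ with $Z$ connected components has depth at least $C_1\log_2Z-C_2m$. We create many components by iterating the tent map, as \citet{tel16} does for neural networks.

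\begin{theorem}
\label{th:lower}
Let $0<\beta\le1$, and let project 2 be the three-state unknown arm above. Let project 1 range over the $n$-state Bayesian projects with rewards in $[0,1]$ and at most seven successors per state. There is an absolute constant $C$ such that, for $n\ge C$ and $T\ge C\log n$, the worst-case number of AOs needed to find an optimal first action is $\Theta(nT)$.
\end{theorem}
\begin{proof}
Backward induction gives the upper bound. For the lower bound, let $m$ be the largest power of two with $88m+3\le n$, and let $t\in[0,1]^m$.

For each $j\le m$, take two wires with initial values $t_j$ and $0$, and let $x_l(j)$ be their difference at time $l$. Update them to $\sat(2x_{l-1}(j))$ and $\sat(2x_{l-1}(j)-1)$. Then $x_l(j)=\Lambda^l(t_j)$, where $\Lambda(x)=\min\{2x,2-2x\}$. A third wire holds $\sat(x_{l-1}(j))=x_{l-1}(j)$.

Combine the $m$ third wires by a complete binary tree of wires of the form $\sat(\xi+\xi'-1)$. Its root equals $1$ if all leaves were $1$, and $0$ if some leaf was $0$. Add a last wire $i$, with $v_l(i)$ equal to twice the root at time $l-1$. This network has $4m$ wires and fan-in two.

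Apply Proposition \ref{p:net}, padding project 1 with unreachable absorbing states. Put $s=k-2-\log_2m$, which is $\Omega(T)$ if $C$ is large. Project 1 is the unique optimal first action if $\Lambda^s(t_j)=1$ for all $j$. Project 2 is the unique optimal first action if $\Lambda^s(t_j)=0$ for some $j$.

Given an algorithm, let $\mathcal S$ be the set of $t\in[0,1]^m$ for which it answers project 1. Now $\Lambda^s$ equals $1$ at the odd multiples of $2^{-s}$ and $0$ at the even multiples. So $\mathcal S$ contains the center of each of the $2^{(s-1)m}$ dyadic cubes of side $2^{1-s}$, and avoids all their faces. It therefore has at least $2^{(s-1)m}$ components.

Membership in $\mathcal S$ is decided by the algorithm together with $O(m)$ further AOs. By Ben-Or's bound, the algorithm needs at least $C_1(s-1)m-O(m)=\Omega(nT)$ AOs.
\end{proof}

The same construction extends the theorem of \citet{bal19} from general MDPs to two Bayesian arms.

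\begin{corollary}
For each rational $0<\beta\le1$, it is EXPTIME-complete to decide whether it is optimal to play a given Bayesian project first against the three-state unknown arm. In particular, this problem has no polynomial-time algorithm.
\end{corollary}
\begin{proof}
Exact backward induction takes exponential time. For hardness, take a machine for an EXPTIME-complete language that halts in exponential time on members and loops on nonmembers. \citet{ss95} simulate any Turing machine by a rational network with at most linear slowdown, the input being encoded in $\xi_0$ in polynomial time. A designated wire is $0$ until the simulated machine halts, and then takes the value $1$.

Add a wire $i$, initially $0$, with weight $2$ on that wire and on itself. For a suitable $k$ with polynomially many digits, $v_k(i)\ge2$ on members and $v_k(i)=0$ on nonmembers. Apply Proposition \ref{p:net} with $T=4k-2$.
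\end{proof}

\section{Conclusions}
\label{s:concl}
The finite-horizon index can be computed at a cost polynomial in the length of the input, horizon included. Among finite-state Bayesian opponents, the known arm that defines the index is the only one for which the undiscounted two-armed problem is tractable in this sense, unless $\mathrm P=\mathrm{PSPACE}$. For a fixed, sufficiently large number of states, an exact index value takes $O(\log^2T)$ AOs, whereas an exactly optimal two-armed decision takes $\Theta(T)$.

The lower bounds concern exact or high-precision solutions, and do not rule out algorithms polynomial in $1/\varepsilon$. The exponent of $n$ in Theorem \ref{th:exact} has not been optimized, and the algorithm has not been tested numerically. Two questions are left open. One is whether the index can be compared exactly with a given rational number in polynomial time. The other is whether the dichotomy extends to opponents with countably many states, such as Bernoulli arms with Beta priors.

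\end{document}
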